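\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\BFS}{\ensuremath{\mathcal{BFS}}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Tc}{T_{\mathrm{c}}}
\newcommand{\Tlc}{T_{\mathrm{lc}}}
\newcommand{\Fall}{\mathit{Fall}}
\newcommand{\Rise}{\mathit{Rise}}

\begin{document}

\title{Step Complexity of Dolev \emph{et al}'s\\ BFS Spanning Tree Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Step Complexity of Dolev \emph{et al}'s BFS Algorithm}
\institute{}
\maketitle

\begin{abstract}
Dolev \emph{et al}'s BFS spanning tree algorithm is known to converge in the
atomic-state model under an unfair daemon. We bound the number of steps it
takes when the initial distance values are at most $M$. On every fixed
connected rooted network, the worst case is $\Theta(M^{\kappa})$ for an
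explicit graph parameter $\kappa$. Over all networks with $n$ nodes, it is
$2^{\Theta(n)}(1+M/n)^{\lfloor (n-1)/2\rfloor}$ for $M\ge5$, and we determine
it up to a factor polynomial in $n$ for $M\ge n^3$. If neighbors are never
activated together, the worst case over these networks drops to
$M\cdot2^{\Theta(n)}$, again for $M\ge5$.

\keywords{spanning tree algorithm \and self-stabilization \and unfair daemon
\and step complexity}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A distributed system may be left in an arbitrary state by transient faults. A
self-stabilizing algorithm \cite{D74} returns from any such state to a correct
behavior without outside help. A proof of convergence shows that this recovery
ends, but says little about its cost. The cost is measured either in rounds,
which follow the pace of the slowest node, or in steps, which also account for
the work of the fast ones. The two measures can be far apart when the
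scheduler, called the daemon, is unfair and may keep a node waiting as long as
another one can act.

We study the number of steps of the BFS spanning tree algorithm of Dolev,
Israeli and Moran \cite{DIM93}, in the atomic-state model and on connected
bidirectional networks. In this algorithm, every node but the root repeatedly
sets its distance value to one plus the least value among its neighbors. The
variables are unbounded, so the cost depends both on the network and on a
bound $M$ on the initial values.

\paragraph{Related Work.}
The original proof \cite{DIM93} assumes fairness. Devismes and Johnen
\cite{DJ16} proved termination under the unfair daemon, for a root whose value
is the constant $0$. They showed that the worst case in rounds equals the
diameter, whereas the number of steps is not bounded by any function of the
topology alone. They also gave a lower bound in steps, exponential in the
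diameter, for a variant with bounded variables and for the algorithm of Huang
and Chen \cite{HC92}. Other algorithms reach a polynomial number of steps by
adding a mechanism that freezes inconsistent trees, see \emph{e.g.}
\cite{DIJ17}.

Our starting point is the theorem of Altisen and Bozga \cite{AB25}: with
unbounded variables, an arbitrary initial value at the root and an unfair
daemon, the step relation is well-founded. Their proof is constructive and has
been checked in Coq. They state no bound on the number of steps, and mention
a tighter complexity analysis as a prospect. Counting the values that their
potential function can take gives a bound of degree $|E|+1$ in $M$, where $E$
is the set of edges. We know of no better upper bound, and of no earlier lower
bound that is superlinear in $M$ on a fixed network.

\paragraph{Contributions.}
We strengthen the theorem of \cite{AB25}, under the same assumptions, to upper
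and lower bounds on the length of the longest execution. Let $n$ be the number
of nodes and $K=\lfloor(n-1)/2\rfloor$.
\begin{itemize}
\item On every fixed network, the worst case is $\Theta(M^\kappa)$ steps,
  where $\kappa\le K$ is a graph parameter that we call the nesting depth
  (Theorem~\ref{thm:network}). A class of networks admits a bound polynomial
  in $n$ and $M$ exactly when its nesting depth is bounded.
\item Over all $n$-node networks, the worst case is
  $2^{\Theta(n)}(1+M/n)^K$, uniformly in $M\ge5$. For $M\ge n^3$ it equals
  $(\ee M/n)^K$ up to a factor polynomial in $n$, and a path attains it up to
  such a factor (Theorem~\ref{thm:worst}).
\item Superlinear growth in $M$ requires simultaneous moves of neighbors.
  Under an unfair central or locally central daemon, the worst case over
  $n$-node networks is $M\cdot2^{\Theta(n)}$, uniformly in $M\ge5$
  (Theorem~\ref{thm:central}).
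\end{itemize}
The proofs do not rely on the earlier convergence results. Unlike the proof in
\cite{AB25}, they have not been checked in a proof assistant.

\paragraph{Organization.}
Section~\ref{sec:dolev} recalls the algorithm, and Section~\ref{sec:framework}
introduces runs and the nesting depth. Section~\ref{sec:overview} derives the
theorems from four propositions. These are proved in Section~\ref{sec:upper}
(upper bounds), Section~\ref{sec:lower} (lower bounds) and
Section~\ref{sec:central} (central daemons). Section~\ref{sec:conclusion}
lists the remaining questions.

\section{Dolev \emph{et al}'s BFS Spanning Tree Algorithm}
\label{sec:dolev}

A \emph{network} is a finite, simple, connected, undirected graph $G=(V,E)$
with $n\ge2$ nodes and a root $r$. We write $V^-=V\setminus\{r\}$, $N(p)$ for
the set of neighbors of $p$, and $\dist$ for the distance in $G$. For
$X\subseteq V$, the set $N[X]$ consists of the nodes of $X$ and their
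neighbors, and $N[p]=N[\{p\}]$. Connectedness and components of a set of nodes
refer to the subgraph it induces.

We use the version \BFS{} of the algorithm given in \cite{AB25}. A node $p$
has a \emph{value} $p.d\in\mathbb N$ and a pointer $p.par$ to a neighbor. Let
$Dist_p=1+\min\{q.d\mid q\in N(p)\}$. The root has the first action below, and
the other nodes have the last two.
\begin{center}
\begin{tabular}{l@{\quad}l}
$Root$: & \textbf{if} $p.d\ne0$ \textbf{then} $p.d:=0$\\[2pt]
$CD$: & \textbf{if} $p.d\ne Dist_p$ \textbf{then} $p.d:=Dist_p$\\[2pt]
$CP$: & \textbf{if} $p.d=Dist_p$ and $p.par.d+1\ne p.d$\\
 & \textbf{then} $p.par:={}$the first neighbor $q$ with $q.d+1=p.d$
\end{tabular}
\end{center}
A \emph{configuration} fixes all the variables. A node is \emph{enabled} if
the condition of one of its actions holds. In a \emph{step}, the daemon
activates a non-empty set of enabled nodes, which all read the current
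configuration and then execute their action. The \emph{unfair} daemon is
subject to no other constraint. The \emph{locally central} daemon never
activates two neighbors in the same step, and the \emph{central} daemon
activates one node per step. No fairness is assumed for these two either.

Let $T(G,M)$ be the supremum of the lengths of the finite sequences of steps
that start with all values at most $M$. Define $\Tlc(G,M)$ and $\Tc(G,M)$
likewise for the locally central and central daemons, so that
$\Tc\le\Tlc\le T$. We write $T(n,M)$, $\Tlc(n,M)$ and $\Tc(n,M)$ for the
maxima over $n$-node networks. Finiteness of $T(G,M)$ for all $M$ implies that
the step relation is well-founded.

\section{Runs and Nests}
\label{sec:framework}

\subsection*{Runs}

Our inductions concern a part of the network that evolves while the rest is
held still. For $H\subseteq V^-$, an \emph{$H$-run} is a finite sequence
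$d_0,\dots,d_t$ of \emph{states} $d_i:V\to\mathbb N$ such that, for all $i<t$
and $p\in V$,
\[
 d_{i+1}(p)=d_i(p),\qquad\text{or}\qquad
 p\in H\ \text{ and }\ d_{i+1}(p)=1+\min_{q\in N(p)}d_i(q).
\]
If $d_{i+1}(p)\ne d_i(p)$, then $p$ \emph{moves} and \emph{writes}
$d_{i+1}(p)$ in the \emph{transition} $d_i\to d_{i+1}$. A run is
\emph{sequential} if at most one node moves in each transition. The
\emph{size} of a run is one plus the number of transitions in which some node
moves. We use three immediate facts throughout.
\begin{itemize}
\item \emph{Cutting.} Deleting $j$ transitions cuts a run into $j+1$ pieces.
  Its size is at most the sum of their sizes.
\item \emph{Projection.} Let $H$ be partitioned into parts with no edge
  between them. Keeping only the moves of one part $C$ gives a $C$-run, with
  unchanged values on $N[C]$. The size of the $H$-run is at most the sum of
  the sizes of these projections.
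\item \emph{Minimum.} In an $H$-run, every move writes more than the current
  minimum over $N[H]$. Hence this minimum never decreases.
\end{itemize}

The next lemma reduces executions to runs. Its separation of the three
actions comes from \cite{AB25}, and its bound on the values is a coarse form
of the one used there.

\begin{lemma}\label{lem:reduction}
If every $V^-$-run with values less than $M+n$ has size at most $S$, then
$T(G,M)\le2nS$. If this holds for the sequential ones, then
$\Tlc(G,M)\le2nS$.
\end{lemma}
\begin{proof}
Steps preserve the inequalities $p.d\le M+\dist(p,r)$, since the root never
increases its value and every other node has a neighbor closer to the root.
So all values stay below $M+n$. The root acts at most once, and before and
after that step the values form $V^-$-runs. Under the locally central daemon,
the moves of a step can be performed one at a time with the same result. This
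makes the two runs sequential without reducing their sizes. In both cases, at
most $2S-1$ steps change a value.

While no value changes, a node that has executed $CP$ remains disabled. The
other steps thus form at most $2S$ blocks, each of length at most $n-1$. \qed
\end{proof}

\subsection*{Nests}

\begin{definition}
A \emph{nest} of length $c\ge0$ in $H\subseteq V^-$ is a sequence
$(C_1,u_1),\dots,(C_c,u_c)$ where each $C_i\subseteq H$ is connected and has
at least two nodes, $u_i\in C_i$, and
\[
 C_{i+1}\subseteq C_i\setminus N[u_i]\qquad\text{for } i<c.
\]
We denote by $\kappa(H)$ the largest length of a nest in $H$. The
\emph{nesting depth} of the network is $\kappa=\kappa(V^-)$.
\end{definition}

Intuitively, values can count upwards inside $C_i$, and $u_i$ can store a
small value while the same thing happens inside $C_{i+1}$. The function
$\kappa(\cdot)$ is monotone under inclusion. If $C$ is connected, $|C|\ge2$
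and $u\in C$, then prepending $(C,u)$ to a nest gives
\begin{equation}\label{eq:kappa}
 \kappa(C\setminus N[u])\le\kappa(C)-1 .
\end{equation}
Choosing a neighbor of each $u_i$ in $C_i$ gives $c$ disjoint edges. (They
form an ordered matching in the sense of \cite{CV11}; nests additionally
require connectedness.) Hence
\[
 \kappa\le K=\lfloor(n-1)/2\rfloor .
\]
Equality holds for the path $r=p_0,p_1,\dots,p_{n-1}$, by taking
$u_i=p_{2i-1}$ and $C_i=\{p_{2i-1},\dots,p_{n-1}\}$. In contrast, a complete
graph with $n\ge3$ has $\kappa=1$.

\section{Overview of the Proof}
\label{sec:overview}

We state four propositions and deduce the theorems from them. By convention,
$(2n/0)^0=1$. The function $x\mapsto(2n/x)^x$ is increasing on $[0,n/2]$, so
it is at most $2^n$ there. The first two propositions apply to every network.

\begin{proposition}\label{prop:upper}
Let $H\subseteq V^-$ and $c=\kappa(H)$. An $H$-run in which the values of the
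nodes of $H$ stay in an interval of $L$ integers has size at most
$n^3(2n/c)^c\binom{L+c}{c}$.
\end{proposition}

\begin{proposition}\label{prop:lower}~
\begin{enumerate}[label=(\alph*)]
\item If $M\ge\kappa n$, then
  $T(G,M)\ge\binom{\lfloor(M-\kappa n)/2\rfloor+\kappa}{\kappa}$.
\item If $G$ is a path rooted at one end, $n\ge3$ and $M\ge2$, then
  $T(G,M)\ge\binom{\lfloor M/2\rfloor-1+K}{K}$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:network}
For every network $G$ with $n$ nodes and nesting depth $\kappa$, and every
$M\ge0$,
\[
 T(G,M)\le2n^4\Bigl(\frac{2n}{\kappa}\Bigr)^{\kappa}
 \binom{M+n+\kappa}{\kappa}.
\]
For fixed $G$ and $M\to\infty$, we have $T(G,M)=\Theta(M^\kappa)$.
\end{theorem}
\begin{proof}
For the upper bound, apply Lemma~\ref{lem:reduction} and
Proposition~\ref{prop:upper} with $L=M+n$. The lower bound is
Proposition~\ref{prop:lower}(a). \qed
\end{proof}

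\begin{corollary}
On a class of networks, $T(G,M)$ is bounded by a polynomial in $n$ and $M$ if
and only if the nesting depth is bounded on the class.
\end{corollary}
\begin{proof}
For bounded $\kappa$, the bound of Theorem~\ref{thm:network} is polynomial.
Conversely, a polynomial bound of degree $a$ forces $\kappa\le a$ for each
member of the class, by letting $M$ grow. \qed
\end{proof}

To obtain the worst case over all networks, we need a finer upper bound for
large $M$ and another lower bound for small $M$. The latter already holds for
the central daemon. Put $\xi=\sqrt{n^3/M}$.

\begin{proposition}\label{prop:sharp}
If $n\ge6$ and $M\ge36n$, every $V^-$-run with values less than $M+n$ has
size at most $4n\,\ee^{10(1+\xi)}(\ee M/n)^K$.
\end{proposition}

\begin{proposition}\label{prop:central}~
\begin{enumerate}[label=(\alph*)]
\item Every sequential $V^-$-run with values less than $M+n$ has size at most
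  $n^6(M+n)6^n$.
\item If $n\ge7$ and $M\ge5$, then
  $\Tc(n,M)\ge\lfloor(M+1)/6\rfloor\,2^{\lfloor(n-7)/5\rfloor}$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:worst}~
\begin{enumerate}[label=(\alph*)]
\item There are constants $\alpha,\beta>0$ and $n_0$ such that, for all
  $n\ge n_0$ and $M\ge5$,
  \[ 2^{\alpha n}(1+M/n)^K\le T(n,M)\le2^{\beta n}(1+M/n)^K. \]
\item For all $n\ge6$ and $M\ge36n$,
  \[ \frac1{4\sqrt n}\le\frac{T(n,M)}{(\ee M/n)^K}\le8n^2\ee^{10(1+\xi)}. \]
  The lower bound already holds on the path rooted at one end. The right-hand
  side is $O(n^2)$ when $M\ge n^3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $\kappa\le K$, and $K\ge n/4$ for $n\ge3$. So
Theorem~\ref{thm:network} gives
\[
 T(n,M)\le2n^42^n\bigl(\ee(M+n+K)/K\bigr)^K\le2n^42^n(5\ee)^K(1+M/n)^K.
\]
For the lower bound, suppose first that $M\le n/10$. Then
$(1+M/n)^K\le2^{0.07n}$, and Proposition~\ref{prop:central}(b) suffices.
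Otherwise, let $J=\lfloor M/2\rfloor-1\ge(M-3)/2$. By
Proposition~\ref{prop:lower}(b), $T(n,M)\ge\prod_{i=1}^K(1+J/i)$. Each factor
is at least $(1+M/n)(1-6/n)$. Those with $i\le n/4$ are at least
$(1+2M/n)(1-6/n)$, and $1+2M/n\ge\frac{12}{11}(1+M/n)$. Thus, for $n\ge12$,
\[
 T(n,M)\ge(12/11)^{\lfloor n/4\rfloor}(1-6/n)^K(1+M/n)^K,
\]
where $(1-6/n)^K$ is bounded below by a positive constant.

(b) The upper bound follows from Lemma~\ref{lem:reduction} and
Proposition~\ref{prop:sharp}. For the lower bound, use
Proposition~\ref{prop:lower}(b), $K!\le\ee\sqrt K(K/\ee)^K$ and $2K\le n$:
\[
 \binom{\lfloor M/2\rfloor-1+K}{K}\ge\frac{((M-1)/2)^K}{K!}
 \ge\frac{(1-1/M)^K}{\ee\sqrt K}\Bigl(\frac{\ee M}n\Bigr)^K.
\]
Finally, $(1-1/M)^K\ge1/2$ and $2\ee\sqrt K\le4\sqrt n$. \qed
\end{proof}

\begin{theorem}\label{thm:central}
For every network $G$ and every $M\ge0$, $\Tlc(G,M)\le2n^7(M+n)6^n$. If
$\kappa\ge1$, then $\Tc(G,M)\ge M$. Moreover, $\Tc(n,M)$ and $\Tlc(n,M)$ are
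both $M\cdot2^{\Theta(n)}$ as $n\to\infty$, uniformly in $M\ge5$.
\end{theorem}
\begin{proof}
The first and last claims follow from Lemma~\ref{lem:reduction} and
Proposition~\ref{prop:central}. If $\kappa\ge1$, give the value $0$ to two
adjacent non-root nodes and $M$ to all others, and activate these two nodes
alternately. For $j\le M$, the $j$-th activation is enabled and writes $j$.
\qed
\end{proof}

\section{Upper Bounds on the Size of Runs}
\label{sec:upper}

This section proves Propositions~\ref{prop:upper} and~\ref{prop:sharp}. As in
the termination proofs of \cite{DJ16,AB25}, we look at the lowest value where
something remains to be corrected. The additional observation is that a node
holding such a value nearly immobilizes its neighbors. Each factor $M$
therefore uses up a whole closed neighborhood.

\subsection{Anchored and Floating Nodes}

Fix $H\subseteq V^-$. A node $p$ is \emph{anchored} in a state $d$ if there is
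a path $p=p_0,\dots,p_j$, with $j\ge0$, such that $p_j\notin H$ and
$d(p_0)>\dots>d(p_j)$. In particular, the nodes outside $H$ are anchored. The
nodes that are not anchored are \emph{floating}. (The distinction resembles
the one between normal and abnormal trees in \cite{DIJ17}.) Let $\mu_H(d)$ be
the least value of a floating node, or $\infty$ if there is none. If
$H'\subseteq H$, then $\mu_{H'}(d)\ge\mu_H(d)$.

\begin{lemma}\label{lem:anchor}
Let $d\to d'$ be a transition of an $H$-run and $k\le\mu_H(d)$ an integer.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is anchored in $d$, then $d'(p)\le d(p)$.
\item If $d'(p)\le k$, and $p$ moves or is anchored in $d$, then $p$ is
  anchored in $d'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are clear for $p\notin H$, so let $p\in H$. In (i), $p$ has a
neighbor with a smaller value, so it cannot write more than $d(p)$.

We prove (ii) by induction on $d'(p)$. The node $p$ has a neighbor $q$ that is
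anchored in $d$ and satisfies $d(q)<d'(p)$. Indeed, if $p$ moves, some
neighbor has value $d'(p)-1<\mu_H(d)$. If $p$ does not move, take the next
node on its anchoring path. By (i), $d'(q)\le d(q)<d'(p)$. By induction $q$ is
anchored in $d'$, and hence so is $p$. \qed
\end{proof}

By (ii), a node that floats in $d'$ with value at most $\mu_H(d)$ was already
floating in $d$, with the same value. In particular, $\mu_H$ never decreases
along an $H$-run.

\begin{lemma}\label{lem:nofloat}
If $H\ne\emptyset$ and $\mu_H(d_0)=\infty$, an $H$-run from $d_0$ has size at
most $|H|n^2$.
\end{lemma}
\begin{proof}
All nodes stay anchored, so no value ever increases. A value $x$ written by
$p$ comes from a neighbor holding $x-1$, and that value was either initial or
written earlier. Tracing back, we find nodes that held $x,x-1,\dots,x-j$ at
earlier and earlier times, the last one initially. These nodes are distinct,
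because values do not increase. So $x=d_0(q)+j$ with $q\in V$ and $1\le j<n$.
Since $p$ never writes the same value twice, it moves at most $n(n-1)$ times.
\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $W(h,c)$ be the largest product $\prod_{i=1}^j2s_i$, where $0\le j\le c$
and the $s_i$ are positive integers of sum at most $h$. It is at least $1$ and
non-decreasing in both arguments. For $c\ge1$ and $1\le s\le h$, it satisfies
$2s\,W(h-s,c-1)\le W(h,c)$.

\begin{lemma}\label{lem:main}
Let $\Lambda$, $L\ge0$ and $c\ge\kappa(H)$ be integers. Consider an $H$-run
from $d_0$ in which the nodes of $H$ have values less than $\Lambda$, and such
that $\mu_H(d_0)\ge\Lambda-L$. Its size is at most
\[ \max(1,|H|)\;n^2\;W(|H|,c)\binom{L+c}{c}. \]
\end{lemma}
\begin{proof}
We use induction on $c+L$. The case $H=\emptyset$ is trivial. The projections
on the components of $H$ satisfy the hypotheses, and their bounds add up to at
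most the claimed one. So we may assume that $H$ is connected. Let $h=|H|$. If
$h=1$, the size is at most $2$. If $\mu_H(d_0)=\infty$, we apply
Lemma~\ref{lem:nofloat}. In the remaining case $c\ge1$, and $k=\mu_H(d_0)$
satisfies $\Lambda-L\le k<\Lambda$, so $L\ge1$.

Let $d_t$ be the last state with $\mu_H=k$. The suffix starting at $d_{t+1}$,
if there is one, satisfies the hypotheses with $L-1$. Its size is at most
\begin{equation}\label{eq:suffix}
 h\,n^2\,W(h,c)\binom{L-1+c}{c}.
\end{equation}

Now consider the prefix $d_0,\dots,d_t$. Let $u$ float with value $k$ in
$d_t$. By the remark after Lemma~\ref{lem:anchor}, it floats with value $k$
throughout the prefix. Let $v\in H$ be a neighbor of $u$. In the prefix, the
value of $v$ is never below $k$: otherwise $v$ would be anchored, and so would
$u$. Hence $v$ writes only $k$ or $k+1$. Once it has written $k$,
Lemma~\ref{lem:anchor} shows that it stays anchored with value at most $k$, so
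it does not move again in the prefix. Thus $v$ moves at most twice.

Let $s=|N[u]\cap H|$. Cutting at the moves of the neighbors of $u$ splits the
prefix into at most $2s-1$ pieces. Each is an $H'$-run for
$H'=H\setminus N[u]$, and starts with $\mu_{H'}\ge k\ge\Lambda-L$. By
\eqref{eq:kappa}, $\kappa(H')\le c-1$. By induction, the prefix has size at
most
\[
 2s\;h\,n^2\,W(h-s,c-1)\binom{L+c-1}{c-1}
 \le h\,n^2\,W(h,c)\binom{L+c-1}{c-1}.
\]
Adding \eqref{eq:suffix} and using Pascal's rule gives the claim. \qed
\end{proof}

For Proposition~\ref{prop:upper}, write the interval as
$[\Lambda-L,\Lambda-1]$. Floating nodes belong to $H$, so
$\mu_H(d_0)\ge\Lambda-L$ and Lemma~\ref{lem:main} applies. Since $c\le n/2$,
the inequality of arithmetic and geometric means gives
$W(n,c)\le\max_{j\le c}(2n/j)^j=(2n/c)^c$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

For large $M$, the costliest case of the induction above is the one where $u$
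has a single neighbor in $H$. Two adjacent nodes of a connected set with at
least three nodes cannot both be of this kind. To exploit this, we treat two
consecutive values at once.

Fix reals $0<\rho<1$ and $\eta\ge6$ such that
$Y=(1+17/\eta)/(1-\rho)$ is at least $\eta^2$. Put $\omega_{2j}=4Y^j$ and
$\omega_{2j+1}=4\eta Y^j$. Then $\omega_{i+1}\ge\eta\,\omega_i$ and
$\omega_{i+2}=Y\omega_i$ for all $i\ge0$.

\begin{lemma}\label{lem:sharp}
Let $\Lambda$ and $J\ge0$ be integers. An $H$-run in which the values on
$N[H]$ stay in $[\Lambda-2J,\Lambda-1]$ has size at most
$\omega_{|H|}\,\rho^{-J}$.
\end{lemma}
\begin{proof}
We use induction on $h=|H|$, and then on $J$. If $h\le1$, the size is at most
$2$. Let $h\ge2$; then $J\ge1$, as the interval is not empty. Put
$k=\Lambda-2J$ and $B_i=\omega_i\rho^{-J}$. By induction, a piece of the run
in which only the nodes of a set of $i<h$ nodes of $H$ move has size at most
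$B_i$. We first prove the following.
\begin{quote}
($*$) Let $H'\subseteq H$ have $i\ge1$ nodes. If a piece is an $H'$-run in
which a node of $N[H']\setminus H'$ has value at most $k+2$, then its size is
at most $6B_{i-1}$.
\end{quote}
The minimum over $N[H']$ lies in $\{k,k+1,k+2\}$, so we can cut the piece into
at most three parts in which it is constant. Consider a part with minimum $m$.
A node of $N[H']$ that holds $m$ at the end has held it throughout. Either
this node is in $H'$, or it has a neighbor in $H'$, which can only write
$m+1$. In both cases some node of $H'$ moves at most once in the part. The
part thus has size at most $2B_{i-1}$, which proves ($*$).

If $H$ is disconnected, projection on two non-empty parts and induction bound
the size by $2B_{h-1}\le B_h$. If a node of $N[H]\setminus H$ has value at
most $k+1$, then ($*$) bounds it by $6B_{h-1}\le B_h$. Assume that neither
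case holds.

The states in which some node of $N[H]$ has value at most $k+1$ form a prefix
of the run. By induction on $J$, the remainder has size at most $\rho B_h$. It
suffices to show that the prefix, if not empty, has size at most
\[ (1-\rho)B_h=(1+17/\eta)B_{h-2}. \]

If $h=2$, cut the prefix into at most two parts with constant minimum. In each
part, one node of $H$ holds the minimum and the other moves at most once. The
prefix has size at most $4\le B_0$.

Let $h\ge3$, and let $z'\in H$ have value at most $k+1$ at the end of the
prefix. If $z'$ does not move in the prefix, we keep the prefix as a single
part. Otherwise its last move there writes $k+1$, read from a neighbor $z$ of
value $k$. This neighbor is in $H$, and it has not moved before, since no move
writes $k$. We then cut at this transition. We obtain one or two parts. In
each, a node $u\in H$ (either $z$ or $z'$) keeps a constant value at most
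$k+1$.

Consider such a part and let $s=|N[u]\cap H|\ge2$. A neighbor of $u$ that
moves writes $k+1$ if it has a neighbor of value $k$, and $k+2$ otherwise.
Once this condition fails it never holds again, so the node moves at most
twice. Cutting at these moves gives at most $2s-1$ pieces, which are
$(H\setminus N[u])$-runs.
\begin{itemize}
\item If $s\ge3$, the part has size at most $(2s-1)B_{h-s}\le5B_{h-3}$.
\item If $s=2$, let $v$ be the neighbor of $u$ in $H$. The first piece has
  size at most $B_{h-2}$. In the others, of which there are at most two, $v$
  has value at most $k+2$. As $H$ is connected, $v$ has a neighbor in
  $H\setminus\{u,v\}$, so ($*$) applies to them. The part has size at most
  $B_{h-2}+12B_{h-3}$.
\end{itemize}
If there are two parts, $z$ and $z'$ are adjacent, so at most one of them has
$s=2$. Hence the prefix has size at most
$B_{h-2}+17B_{h-3}\le(1+17/\eta)B_{h-2}$. \qed
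\end{proof}

For Proposition~\ref{prop:sharp}, take $H=V^-$, $\Lambda=M+n$,
$J=\lceil\Lambda/2\rceil$, $\rho=J/(J+K)$ and $\eta=\min(n,\sqrt{M/n})$. Then
$\eta\ge6$ and $Y\ge(J+K)/K\ge M/n\ge\eta^2$. Since $\rho^{-J}\le\ee^K$ and
$J+K\le M/2+n$, the size is at most
\[
 4nY^K\ee^K\le4n\Bigl(1+\frac{17}\eta\Bigr)^K\Bigl(\frac n{2K}\Bigr)^K
 \Bigl(1+\frac{2n}M\Bigr)^K\Bigl(\frac{\ee M}n\Bigr)^K.
\]
The three middle factors are at most $\ee^{8.5(1+\xi)}$, $\ee$ and $\ee^\xi$
respectively, because $n/\eta\le1+\xi$, $2K\le n\le2K+2$ and $n^2/M\le\xi$.
\qed

\section{Long Executions}
\label{sec:lower}

This section proves Proposition~\ref{prop:lower}. Two adjacent nodes can count
upwards together, as in the count-to-infinity behavior of distance-vector
routing. Restarting a part of the network many times is the principle of the
exponential lower bound of \cite{DJ16}. Here, each set of a nest hosts a
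counter, and every increment of a counter restarts the next one.

\subsection{Settling and Hopping}

\begin{lemma}\label{lem:settle}
Let $H\subseteq V^-$ satisfy $N[H]\setminus H=\{a\}$. From any configuration,
by activating nodes of $H$ only, the central daemon can reach a configuration
where $p.d=a.d+\dist(p,a)$ for all $p\in H$.
\end{lemma}
\begin{proof}
Execute $CD$ in $H$ as long as possible. This ends, by the upper bound of
Theorem~\ref{thm:network}. Then $p.d=Dist_p$ on $H$. Induction on $\dist(p,a)$
gives $p.d\le a.d+\dist(p,a)$. Conversely, following neighbors whose value is
smaller by one leads from $p$ out of $H$, hence to $a$, along $p.d-a.d$ edges.
\qed
\end{proof}
We call this \emph{settling} $H$.

Next, fix $b:V\to\mathbb N$ with $|b(p)-b(q)|\le1$ on every edge. Call $p$
\emph{low} if $p.d<b(p)$. If no neighbor of $p$ is low, then
$Dist_p\ge b(p)$.

\begin{lemma}\label{lem:hop}
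Let $x\in V^-$ and $X\subseteq N(x)\cap V^-$. Suppose that $x$ is the only low
node of $N[X\cup\{x\}]$, that its value is $a$, and that $a+1<b(y)$ for all
$y\in X$. Then the nodes of $X\cup\{x\}$ can execute $CD$ together. After this
step, $x$ is not low, and the nodes of $X$ are low with value $a+1$.
\end{lemma}
\begin{proof}
We have $Dist_x\ge b(x)>a$. For $y\in X$, every neighbor $q\ne x$ satisfies
$q.d+1\ge b(y)>a+1$. So $Dist_y=a+1<b(y)\le y.d$. \qed
\end{proof}
We call this step a \emph{hop} from $x$ to $X$. The set $X$ may be empty.

\subsection{Nested Counters and Proof of Proposition~\ref{prop:lower}}

Let $(C_1,u_1),\dots,(C_c,u_c)$ be a nest with $c\ge1$. By enlarging
$C_2,\dots,C_c$ in this order, we may assume that $C_{i+1}$ is a component of
$C_i\setminus N[u_i]$. For $i<c$, as $C_i$ is connected, some
$v_i\in N(u_i)\cap C_i$ has a neighbor $w_i\in C_{i+1}$. The $i$-th
\emph{route} is a simple path that begins with $u_i,v_i,w_i$ and continues
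inside $C_{i+1}$ to $u_{i+1}$ (possibly $w_i=u_{i+1}$). The $c$-th route is an
edge $u_cv_c$ of $C_c$. Concatenating the routes gives a walk
$z_0,\dots,z_\ell$ with $\ell<cn$. Let $t_i$ be the index at which the $i$-th
route starts.

\begin{lemma}\label{lem:counter}
Let $J\ge0$ be an integer such that $b(z_t)>t+2J$ for all $t\le\ell$. If $u_1$
has value $0$ and is the only low node of $N[C_1]$, then a sequence of at
least $\binom{J+c}{c}$ steps is possible.
\end{lemma}
\begin{proof}
We define schedules $P(i,j)$, for $1\le i\le c$ and $0\le j\le J$, by downward
induction on $i$ and $j$. The schedule $P(i,j)$ applies when $u_i$ is the only
low node of $N[C_i]$ and has value $t_i+2j$. It activates only nodes of $C_i$,
and leaves no low node in $N[C_i]$.

The schedule $P(i,J)$ is a hop from $u_i$ to $\emptyset$. For $j<J$, the
schedule $P(i,j)$ is as follows.
\begin{enumerate}
\item Hop from $u_i$ to $\{v_i\}$.
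\item Hop from $v_i$ to $\{u_i,w_i\}$ if $i<c$, and to $\{u_i\}$ if $i=c$.
\item If $i<c$, hop node by node along the route from $w_i$ to $u_{i+1}$, and
  then apply $P(i+1,j)$.
\item Apply $P(i,j+1)$.
\end{enumerate}
The forward hops give $z_t$ the value $t+2j<b(z_t)$. The hop back gives $u_i$
the value $t_i+2(j+1)<b(u_i)$. So the conditions of Lemma~\ref{lem:hop} on
values are met.

For $i<c$, the low nodes of $N[C_i]$ after item~2 are $u_i$ and $w_i$. We have
$N[C_{i+1}]\subseteq N[C_i]\setminus\{u_i\}$. Thus $u_i$ interferes neither
with the hops of item~3 nor with $P(i+1,j)$. After item~3, $N[C_{i+1}]$ has no
low node, and no node outside $C_{i+1}$ has moved since item~2. So, for every
$i$, the node $u_i$ is the only low node of $N[C_i]$ when item~4 starts, as
required.

The lengths satisfy $|P(i,J)|=1$ and, for $j<J$, $|P(c,j)|=2+|P(c,j+1)|$ and
$|P(i,j)|\ge|P(i+1,j)|+|P(i,j+1)|$ if $i<c$. Pascal's rule gives
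$|P(i,j)|\ge\binom{J-j+c-i+1}{c-i+1}$. Take $i=1$ and $j=0$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:lower}]
(a) If $\kappa=0$ the bound is $1$, and a non-root node of value $0$ is
enabled. Otherwise take a nest of length $\kappa$, the constant function
$b=M$, and $J=\lfloor(M-\kappa n)/2\rfloor$. Give the value $0$ to $u_1$ and
$M$ to all other nodes, and apply Lemma~\ref{lem:counter}.

(b) Take the nest on the path given in Section~\ref{sec:framework}, so that
$z_t=p_{t+1}$. Start with $0$ at $p_1$ and $M$ elsewhere, and settle
$\{p_3,\dots,p_{n-1}\}$ if this set is not empty. Now $p_1$ is the only low
node for $b(p_j)=M-2+j$. Since $b(z_t)=t+M-1$, Lemma~\ref{lem:counter} applies
with $J=\lfloor M/2\rfloor-1$. \qed
\end{proof}

\begin{remark}
The high degree does not depend on a corrupted root. If the root holds $0$
from the start, as in \cite{DJ16}, the worst case on a fixed network is
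$\Theta(M^c)$ with $c=\kappa(V\setminus N[r])$. Indeed, each neighbor of the
root then moves at most once, so a $V^-$-run can be cut into at most $n$
pieces that are $(V\setminus N[r])$-runs, and Proposition~\ref{prop:upper}
applies to them. For the lower bound, the proof of (a) works for a nest in
$V\setminus N[r]$, because $r\notin N[C_1]$.
\end{remark}

\section{Central Daemons}
\label{sec:central}

This section proves Proposition~\ref{prop:central}. In a hop, a node passes on
a small value and loses it in the same step. A sequential run cannot do this.
We show that a small value then leaves a trail, which keeps the nodes behind
it at most $n-1$ above it.

\subsection{Covered Sets and Proof of Proposition~\ref{prop:central}(a)}

A node $x$ \emph{covers} a set $I\ni x$ in a state $d$ if, for every $v\in I$,
there is a simple path $v=y_0,\dots,y_j=x$ inside $I$ such that
\begin{equation}\label{eq:cover}
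 d(y_i)+i\le d(x)+|I|-1\qquad\text{for }0\le i\le j.
\end{equation}
For $i=j$ this holds automatically, since the path is simple. For $i=0$ it
gives $d(v)\le d(x)+n-1$.

\begin{lemma}\label{lem:cover}
Suppose that $x$ covers $I$ in $d$, and that $p\ne x$ is the only node that
moves in $d\to d'$. Let $I'=I\cup\{p\}$ if $p$ has a neighbor in $I$, and
$I'=I$ otherwise.
\begin{enumerate}[label=(\roman*)]
\item The node $x$ covers $I'$ in $d'$.
\item If $p\in N(x)$ and $d'(p)=d(x)+1$, then $p$ covers $I'$ in $d'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The old paths remain valid. Indeed, if $p=y_i$, then $i<j$ and
$d'(p)+i\le d(y_{i+1})+i+1$. If $I'\ne I$, prepend $p$ to the path of one of
its neighbors $v\in I$. The indices and the right-hand side of
\eqref{eq:cover} both increase by one, and $d'(p)\le d(v)+1\le d(x)+|I'|-1$.

(ii) We have $p\in I'$. For $v\in I'$, take the path from $v$ to $x$ given by
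(i). If it contains $p$, stop it at $p$. Otherwise append $p$. The indices of
the retained nodes are unchanged, and the right-hand side of \eqref{eq:cover}
increases, since $d'(p)>d'(x)$. The condition at the last node is automatic.
\qed
\end{proof}

Along a sequential run, we maintain a set $I_s$ for each node $s$. Initially
$I_s=\{s\}$. When a node moves, it is added to every set in which it has a
neighbor. In every state, each node covers at least one of these sets. This is
true initially. It is preserved by Lemma~\ref{lem:cover}(i) for the nodes that
do not move. For the node that moves, apply Lemma~\ref{lem:cover}(ii) with $x$
a neighbor of least value.

Cut the run at the transitions that enlarge some $I_s$. This gives at most
$n^2$ pieces, in each of which the sets are constant. Fix a piece, and let $C$
be a component of the set of nodes that move in it. A node of $C$ with a
neighbor in $I_s$ belongs to $I_s$, since its move does not enlarge $I_s$. As
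$C$ is connected, every $I_s$ that meets $N[C]$ contains $C$. In particular,
each $x\in N[C]$ covers a set containing $C$. So, in every state $d$ of the
piece,
\[ \max_{v\in C}d(v)\le\min_{x\in N[C]}d(x)+n-1. \]
Cut the projection on $C$ into at most $M+n$ parts where this minimum is
constant. In each part, the values on $C$ stay in an interval of $n$ integers.
By Proposition~\ref{prop:upper} and $\kappa(C)\le n/2$, a part has size at
most $n^32^n2^{3n/2}\le n^36^n$. Summing over the parts, the at most $n$
components and the pieces gives $n^6(M+n)6^n$. \qed

\subsection{A Clock and Proof of Proposition~\ref{prop:central}(b)}

We attach a chain of hexagons to a clock. The clock emits $\Omega(M)$ pulses,
and each hexagon doubles their number. Doubling by two routes that meet again
is a classical device, used for instance against the asynchronous
Bellman--Ford algorithm \cite[Section~15.4]{L96}. Here, the chain must also
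return to its initial values after each pulse.

Let $m=\lfloor(n-7)/5\rfloor$. The \emph{clock} is a cycle $c_0,\dots,c_5$,
with indices modulo $6$, and $c_0$ is adjacent to the root. Put $a_0=c_1$. For
$1\le i\le m$, hexagon $i$ has five new nodes, which form the paths
$a_{i-1},x_i,y_i,a_i$ and $a_{i-1},x'_i,y'_i,a_i$. Let $A$ be the set of these
$5m$ nodes. The remaining nodes are leaves attached to the root. The root
holds $M$, and neither it nor these leaves are activated. The leaves and the
nodes of $A$ start with $0$.

\paragraph{The chain.}
Fix an integer $z$ and let $\delta(p)=\dist(p,a_0)$. A node
$p\in A\cup\{a_0\}$ is \emph{down} if its value is $z+\delta(p)$, and
\emph{up} if it is $z+\delta(p)+2$. Suppose that all these nodes are up or
down, and let $p\in A$. Every neighbor $q$ of $p$ has
$\delta(q)=\delta(p)\pm1$, and those farther from $a_0$ satisfy
$q.d+1\ge z+\delta(p)+2$. So $Dist_p$ is the down value of $p$ if some
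neighbor closer to $a_0$ is down, and its up value otherwise.

We define sequences of activations, where an arrow indicates the effect of
each one. Let $\Fall_{m+1}$ and $\Rise_{m+1}$ be empty, and
\begin{align*}
 \Fall_i={}&x_i{\downarrow},\ x'_i{\downarrow},\ y_i{\downarrow},\
   a_i{\downarrow},\ \Fall_{i+1};\\
 \Rise_i={}&x_i{\uparrow},\ y_i{\uparrow},\ a_i{\uparrow},\ \Rise_{i+1},\
   y'_i{\downarrow},\ a_i{\downarrow},\ \Fall_{i+1},\\
   &x'_i{\uparrow},\ y'_i{\uparrow},\ a_i{\uparrow},\ \Rise_{i+1}.
\end{align*}
The rule above and downward induction on $i$ give two facts. First, $\Fall_i$
can be executed when $a_{i-1}$ is down and the new nodes of hexagons
$i,\dots,m$ are up. Second, from the values it leaves on these nodes, and with
$a_{i-1}$ up again, $\Rise_i$ can be executed and returns them all to up.
Since $|\Rise_i|\ge2|\Rise_{i+1}|+1$, we have $|\Rise_1|\ge2^m-1$.

\paragraph{The clock.}
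The clock is in \emph{phase} $k$ if $c_k,c_{k+1},\dots,c_{k+5}$ hold
\[ k,\quad k+3,\quad k+4,\quad k+3,\quad k+2,\quad k+1. \]
It starts in phase $0$. \emph{Rotation} $k$ activates
$c_{k+1},c_k,c_{k+5},c_{k+4},c_{k+3}$ in this order. On the cycle alone, they
write $k+1,k+2,k+3,k+4,k+5$, which leads from phase $k$ to phase $k+1$. The
first move lowers a value by $2$, and each of the others raises a value by
$2$. The root does not alter these moves as long as $k+5\le M+1$. The chain
does not alter them provided that $x_1$ and $x'_1$ hold $a_0.d+1$ whenever
$a_0$ is activated.

\paragraph{The execution.}
Settle $A$, and then perform rotations $0,\dots,M-4$. For each multiple $k$ of
$6$ with $k\le M-5$, the node $a_0$ goes from $k+3$ to $k+1$ in rotation $k$.
Its next move, in rotation $k+1$, brings it back to $k+3$. Taking $z=k+1$, we
insert $\Fall_1$ after the first of these moves and $\Rise_1$ after the
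second, which leaves $A$ settled. After every other move of $a_0$, we settle
$A$. The condition on $x_1$ and $x'_1$ is then met at each activation of
$a_0$. (If $m=0$, nothing is inserted.) There are $\lfloor(M+1)/6\rfloor$ such
values of $k$, and each accounts for at least $1+|\Rise_1|\ge2^m$ steps. \qed

\section{Conclusion}
\label{sec:conclusion}

Under the unfair daemon, the worst-case number of steps of \BFS{} on a fixed
network grows as $M^\kappa$, where the nesting depth $\kappa$ can be as large
as $\lfloor(n-1)/2\rfloor$. Forbidding simultaneous moves of neighbors makes
the growth at most linear in $M$, while the worst case remains exponential in
$n$.

Our bounds do not determine the base of the exponential for the central
daemon, nor for the unfair daemon when $M=O(n)$. For an individual network,
our lower bound requires $M\ge\kappa n$, and smaller values of $M$ remain to
be studied. Finally, the upper bounds are proved by induction on finite runs
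with decidable case distinctions, so they are natural candidates for
certification alongside the proof of \cite{AB25}.

\begin{thebibliography}{8}

\bibitem{AB25}
Altisen, K., Bozga, M.: Revisited convergence of Dolev \emph{et al}'s BFS
spanning tree algorithm. arXiv:2502.17035 (2025)

\bibitem{CV11}
Constantinescu, A., Varbaro, M.: Koszulness, Krull dimension, and other
properties of graph-related algebras. J. Algebraic Combin. \textbf{34},
375--400 (2011)

\bibitem{DIJ17}
Devismes, S., Ilcinkas, D., Johnen, C.: Self-stabilizing disconnected
components detection and rooted shortest-path tree maintenance in polynomial
steps. Discrete Math. Theor. Comput. Sci. \textbf{19}(3) (2017).
arXiv:1703.03315

\bibitem{DJ16}
Devismes, S., Johnen, C.: Silent self-stabilizing BFS tree algorithms
revisited. J. Parallel Distrib. Comput. \textbf{97}, 11--23 (2016).
arXiv:1509.03815

\bibitem{D74}
Dijkstra, E.W.: Self-stabilizing systems in spite of distributed control.
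Commun. ACM \textbf{17}(11), 643--644 (1974)

\bibitem{DIM93}
Dolev, S., Israeli, A., Moran, S.: Self-stabilization of dynamic systems
assuming only read/write atomicity. Distrib. Comput. \textbf{7}(1), 3--16
(1993)

\bibitem{HC92}
Huang, S.T., Chen, N.S.: A self-stabilizing algorithm for constructing
breadth-first trees. Inf. Process. Lett. \textbf{41}(2), 109--117 (1992)

\bibitem{L96}
Lynch, N.A.: Distributed Algorithms. Morgan Kaufmann (1996)

\end{thebibliography}

\end{document}
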